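\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\bc}{{\bf c}}
\newcommand{\byd}{{\bf y}^\delta}
\newcommand{\fd}{f^\dagger}
\newcommand{\one}{{\bf 1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

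\title{Least squares on the span of random training signals\\ in linear statistical inverse learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularization by projection can diverge when the subspaces are not compatible with the forward operator. We study unpenalized least squares on the span of $m$ independent draws from the distribution of the unknown, without any compatibility condition. We assume that this distribution satisfies a fourth moment bound and an anti-concentration bound, as all centered log-concave laws do, and that the eigenvalues of the second moment operator of the noise-free data satisfy $j\mu_j\le D\sum_{i>j}\mu_i$. With a data-driven choice of $m$, a cut-off and sufficiently many random point evaluations, the average error is then within a constant factor of that of the best linear estimator, in all quadratic losses at once. For centered Gaussian and Besov priors it is within a constant factor of the Bayes risk. In the white noise model the eigenvalue condition is sharp: whenever it fails, there is a Gaussian problem with the same eigenvalues on which the method diverges along a subsequence, even for exact data. The proofs rest on a distribution-free inequality for the mean of the Galerkin inverse.
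\end{abstract}

\noindent{\bf Keywords.} Statistical inverse learning, regularization by projection, data-driven subspaces, Bayes optimality.

\smallskip
\noindent{\bf AMS subject classifications.} 62G08, 62C10, 65J20, 60B20.

\section{Introduction}

In statistical inverse learning an unknown $\fd$ is observed through noisy values of $A\fd$ at random points. A simple way to stabilize the problem is to restrict the least squares fit to a finite-dimensional subspace $V_m$. The weakness of this method has been known since Seidman \cite{seidman}: the solutions may diverge as $m$ grows, even if the data are exact.

Helin \cite{helin} obtained convergence rates for a fixed sequence of subspaces under two conditions that tie the orthogonal projections $P_m$ onto $V_m$ to the normal operator $B_\nu$ of the problem. The first is a lower bound for $P_mB_\nu P_m$ on $V_m$. The second is
\begin{equation}\label{eq:compat}
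\sup_m\norm{(P_mB_\nu P_m)^+B_\nu(I-P_m)}<\infty ,
\end{equation}
which excludes Seidman's phenomenon by assumption. Data-driven subspaces are left in \cite{helin} as an open problem. The basic data-driven choice, proposed by Aspri, Korolev and Scherzer \cite{aks}, is the span of $m$ training signals. It requires only the outputs of $A$ on these signals. As those authors point out, such subspaces have no particular relation to $A$, so that optimality is hard to establish.

We analyze this method when the training signals and the unknown are independent draws from one distribution. Our main finding is that independence replaces \eqref{eq:compat}. For a large class of distributions, and under a condition on a single sequence of eigenvalues, projection onto the samples is as accurate, up to a constant, as the optimal Tikhonov regularization. In the white noise model we show that the eigenvalue condition cannot be weakened.

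We now fix the setting. Let $\nu$ be a probability measure on a Borel set ${\mathcal D}\subset\R^d$, let $\cH$ be a real separable Hilbert space, and let $A:\cH\to H_k$ be a bounded operator into a reproducing kernel Hilbert space on ${\mathcal D}$ with a bounded measurable kernel $k$. We observe
\begin{equation}\label{eq:model}
\byd=S_XA\fd+\delta{\boldsymbol\epsilon}\in\R^N,
\end{equation}
where $S_X$ evaluates a function at the i.i.d.\ points $X=(x_1,\dots,x_N)$ with law $\nu$, and ${\boldsymbol\epsilon}$ is an independent standard normal vector. The space $\R^N$ carries the norm $\norm{{\bf z}}_N^2=N^{-1}\sum_nz_n^2$. We write $A_\nu$ for $A$ as a map into $L^2(\nu)$, so that $B_\nu=A_\nu^*A_\nu$.

The unknown $\fd$ and the training signals $u_1,u_2,\dots$ are i.i.d.\ with law $\Pi$, called the prior, and are independent of $(X,{\boldsymbol\epsilon})$. For $u\sim\Pi$ we assume $\E\norm u^2<\infty$ and put
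\[
\Gamma=\E\,u\otimes u,\qquad \kappa^2=\sup_{x\in{\mathcal D}}\E|Au(x)|^2<\infty .
\]
The least squares estimator on $V_m=\spn\{u_1,\dots,u_m\}$ is $f_{m,N}=\sum_{i\le m}c_iu_i$, where $\bc\in\R^m$ is the minimizer of $\norm{\byd-\sum_ic_iS_XAu_i}_N$ with least Euclidean norm $|\bc|$.

We also use the white noise model
\begin{equation}\label{eq:white}
y=T\fd+\sigma\xi,
\end{equation}
where $T:\cH\to\cY$ is a bounded operator into a separable Hilbert space and $\xi$ is an independent Gaussian white noise on $\cY$. Its least squares estimator on $V_m$ is denoted by $f^\sigma_m$. Given $X$, model \eqref{eq:model} is the case $T=S_XA$, $\sigma^2=\delta^2/N$. For $\lambda>0$ define
\[
L_T=\Gamma^{1/2}T^*T\Gamma^{1/2},\quad
\cN_T(\lambda)=\tr L_T(L_T+\lambda)^{-1},\quad
\Sigma_T(\lambda)=\lambda\Gamma^{1/2}(L_T+\lambda)^{-1}\Gamma^{1/2}.
\]
We use the subscripts $X$ and $\nu$ for $T=S_XA$ and $T=A_\nu$. Minimizing a quadratic shows that
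\begin{equation}\label{eq:var}
\ip{\Sigma_T(\lambda)\phi}{\phi}=\min_{\beta\in\cY}\big\{\E\ip{u}{\phi-T^*\beta}^2+\lambda\norm\beta^2\big\}.
\end{equation}
Thus $\Sigma_T(\sigma^2)$ describes the error of the best linear estimator in \eqref{eq:white}. For a centered Gaussian prior it is the posterior covariance. We compare it with
\[
\cE(\hat f)=\E\,(\hat f-\fd)\otimes(\hat f-\fd)
\]
in the order $\preceq$ of quadratic forms. Since $\E\norm{W(\hat f-\fd)}^2=\tr W\cE(\hat f)W^*$ for every bounded operator $W$, one such inequality covers the reconstruction error, the prediction error and all linear functionals. Expectations include $\fd$ and the training signals, so our results are average-case results.

The first theorem makes no structural assumption on $\Pi$ or $T$. It involves only the leave-one-out residuals $d_m=\dist(T\fd,TV_m)$.

\begin{theorem}\label{thm:free}
Let $M\in\N$. Suppose that $d_{2M-1}>0$ almost surely and that $\gamma>0$ satisfies
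$2M\gamma\,\E[d_{2M-1}^{-2}\,\fd\otimes\fd]\preceq\Gamma$. Then
\[
\E(P_mT^*TP_m)^+\preceq 2\gamma^{-1}\Sigma_T(\gamma)\qquad\text{for all } m\le 2M,
\]
and for every bounded operator $W$ from $\cH$ into a Hilbert space,
\[
\frac1M\sum_{m=M}^{2M-1}\E\norm{W(f^\sigma_m-\fd)}\le
\bigg(\sqrt{\frac{\sigma^2}{\gamma}}+\sqrt{\frac{\E d_M^2}{M\gamma}}\bigg)\sqrt{2\tr W\Sigma_T(\gamma)W^*}.
\]
\end{theorem}

To obtain mean square bounds for individual $m$ we introduce two conditions.

\begin{definition}\label{def:reg}
Let $q\in\N$ and $K\ge1$. The prior is \emph{$(q,K)$-regular} if
\[
\E\ip u\phi^4\le K\ip{\Gamma\phi}\phi^2
\qquad\text{and}\qquad
\E\Big(\sum_{i=1}^q\ip u{\phi_i}^2\Big)^{-2}\le K
\]
for all $\phi\in\cH$ and all $\phi_1,\dots,\phi_q\in\cH$ for which $(\ip{\Gamma\phi_i}{\phi_j})_{i,j}$ is the identity matrix. It is \emph{regular} if this holds for some $q$ and $K$.
\end{definition}

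All centered log-concave priors are regular, with absolute constants. So are, with constants depending on $p$, the \emph{series priors} $u=\sum_j\zeta_jw_j$. Here $w_j\in\cH$, $\sum_j\norm{w_j}^2<\infty$, and the $\zeta_j$ are i.i.d.\ with mean zero, variance one, a finite fourth moment and a bounded density $p$. We verify both claims in section \ref{sec:prelim}.

\begin{definition}\label{def:mild}
Let $\mu_1\ge\mu_2\ge\dots>0$ be an infinite summable sequence with tails $\tau_j=\sum_{i>j}\mu_i$. It is \emph{$D$-mild} if
\[
j\mu_j\le D\tau_j\qquad\text{for all } j\ge1,
\]
and \emph{mild} if this holds for some $D$. For $a>0$ we let $\lambda_a$ be the solution of $\sum_j\mu_j/(\mu_j+\lambda_a)=a$.
\end{definition}

By the \emph{spectrum} of $L_T$ we mean the sequence of its non-zero eigenvalues. These are also the non-zero eigenvalues of $\E\,Tu\otimes Tu$. Any sequence $\mu_j\asymp j^{-\alpha}$ with $\alpha>1$ is mild, whereas $\mu_j=\exp(-j^\alpha)$ with $\alpha>0$ is not. Neither definition relates the eigenvectors of $\Gamma$ to those of $B_\nu$. The next theorem bounds the error of projection onto $m$ samples by that of the best linear estimator at noise variance $\lambda_m$.

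\begin{theorem}\label{thm:oracle}
Let $\Pi$ be $(q,K)$-regular and let the spectrum of $L_\nu$ be $D$-mild. There are $c,C,m_0>0$, depending only on $q,K,D$, with the following property. For all $N$ and all $m$ with $m_0\le m\le\frac16\cN_\nu(2\kappa^2/N)$ there is a set ${\mathcal X}\subset{\mathcal D}^N$ with $\Prob(X\in{\mathcal X})\ge1-2e^{-cm}$ such that, for all $\delta\ge0$,
\[
\E\big[\one_{\{X\in{\mathcal X}\}}(f_{m,N}-\fd)\otimes(f_{m,N}-\fd)\big]
\preceq C\Big(1+\frac{\delta^2}{N\lambda_m}\Big)\Sigma_\nu(\lambda_m).
\]
\end{theorem}

The appropriate $m$ is therefore of order $\cN_\nu(\delta^2/N)$, whatever the loss. It can be found from training outputs. Let $u_1',u_2',\dots$ be further independent draws from $\Pi$, let $G_n'=(\ip{S_XAu_i'}{S_XAu_j'}_N)_{i,j\le n}$, and set
\begin{equation}\label{eq:rule}
Z_n=\tr G_n'\Big(G_n'+\frac{n\delta^2}N\Big)^{-1},\quad
\hat n=\min\Big\{n\ge(\log N)^2: Z_n\le\frac n4\Big\},\quad
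\hat m=\Big\lfloor\frac{\hat n}{30}\Big\rfloor .
\end{equation}
As in \cite{helin}, a cut-off takes care of exceptional designs. Let $g_N=f_{\hat m,N}$ if its coefficient vector satisfies $|\bc|\le R_N:=\exp((\log N)^{3/2})$, and let $g_N=0$ otherwise. This estimator is computed from $\byd$, $\delta$, the training signals and their noise-free outputs at $X$. It needs no other knowledge of $A$, $\Pi$ or $\nu$.

\begin{theorem}\label{thm:adapt}
Let $\Pi$ be $(q,K)$-regular, let the spectrum of $L_\nu$ be $D$-mild and let $\delta>0$. There is a constant $C$, depending only on $q,K,D$ and $\kappa/\delta$, such that
\[
\cE(g_N)\preceq C\,\Sigma_\nu(\delta^2/N)
\]
for all sufficiently large $N$. The number $\hat n+\hat m$ of training signals used is at most $21\,\cN_\nu(\delta^2/N)$ with probability tending to one.
\end{theorem}

The following lower bounds, which rest on standard arguments, show in what sense this is optimal. The competing estimators may use $A$, $\Pi$, $\nu$, $X$ and any number of training signals.

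\begin{theorem}\label{thm:lower}
Let $\delta>0$. Every estimator that is linear in $\byd$ satisfies $\cE(\hat f)\succeq\Sigma_\nu(\delta^2/N)$. If $\Pi$ is a series prior whose density $p$ is absolutely continuous with $J=\int(p')^2/p<\infty$, then every estimator satisfies $\cE(\hat f)\succeq J^{-1}\Sigma_\nu(\delta^2/N)$.
\end{theorem}

The second statement covers centered Gaussian priors and the Besov priors of \cite{lss}. For these priors and a mild spectrum, $g_N$ attains the Bayes risk up to one constant in all quadratic losses when $N$ is large.

Our last result shows that mildness is the exact condition in the white noise model. We call $(T,\Pi)$ a \emph{problem with spectrum $\mu$} if $T$ is compact and injective, $\Pi$ is regular, and $L_T$ has spectrum $\mu$. The problem is \emph{Gaussian} if $\Pi$ is a centered Gaussian measure.

\begin{theorem}\label{thm:dich}
For a positive, non-increasing, summable sequence $\mu$ the following are equivalent.
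\begin{itemize}
\item[(i)] The sequence $\mu$ is mild.
\item[(ii)] For every problem with spectrum $\mu$, $\E\norm{f^0_m-\fd}^2\to0$ as $m\to\infty$.
\item[(iii)] For every problem with spectrum $\mu$ there are a constant $C$ and a deterministic rule $m(\sigma)$ such that $\cE(f^\sigma_{m(\sigma)})\preceq C\,\Sigma_T(\sigma^2)$ for all sufficiently small $\sigma>0$.
\end{itemize}
If $\mu$ is not mild, the conclusion of {\rm(iii)} fails for every Gaussian problem with spectrum $\mu$. Moreover, there are then a Gaussian problem with spectrum $\mu$ and an infinite set ${\mathcal I}\subset\N$ such that
\begin{equation}\label{eq:div}
\lim_{{\mathcal I}\ni m\to\infty}\ \sup_{\sigma\ge0}\ \Prob\big(\norm{f_m^\sigma-\fd}\le R\big)=0\qquad\text{for every }R>0 .
\end{equation}
If $j\mu_j/\tau_j\to\infty$, one can take ${\mathcal I}=\N$.
\end{theorem}

\begin{remark}
Suppose that $B_\nu$ and $\Gamma$ have a common eigenbasis, with eigenvalues $j^{-t}$ and $R_0^2j^{-2s-1}$. Then $\mu_j=R_0^2j^{-2s-t-1}$ is mild, and for large $N$
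\[
\cN_\nu(\delta^2/N)\asymp\Big(\frac{\delta}{R_0\sqrt N}\Big)^{-\frac2{2s+t+1}},\qquad
\sqrt{\tr\Sigma_\nu(\delta^2/N)}\asymp R_0\Big(\frac{\delta}{R_0\sqrt N}\Big)^{\frac{2s}{2s+t+1}} .
\]
These are the dimension and the rate of \cite{helin}. There the rate is uniform over a source set, and the method is given compatible subspaces. Here the rate is an average over a regular prior, the method does not know the eigenbasis, and the restriction $2s-t+1>0$ is not needed.
\end{remark}

\begin{remark}
Raw samples can succeed where the exact principal components of the prior fail. Consider the following variant of Seidman's example on $\ell^2$. Let $Te_1=\sum_jj^{-1}e_j$ and $Te_j=a_je_j$ for $j\ge2$, where $a_j=j^{-1}$ for odd $j$ and $a_j=j^{-4}$ for even $j$. Let $\Pi$ be centered Gaussian with $\Gamma=\diag(j^{-2})$. The operator $T\Gamma^{1/2}$ is a rank one perturbation of a diagonal operator, so $\mu_j\asymp j^{-4}$, and (ii) and (iii) of theorem \ref{thm:dich} hold. In contrast, least squares on $\spn\{e_1,\dots,e_m\}$ with exact data makes the error
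\[
\Delta=\Big(1+\sum_{j>m}j^{-2}\Big)^{-1}\sum_{j>m}j^{-1}a_j\fd_j
\]
in the first coordinate, and the error $-\Delta/(ja_j)$ in coordinate $j=2,\dots,m$. The variable $\Delta$ is Gaussian with variance of order $m^{-5}$, and $\sum_{j=2}^m(ja_j)^{-2}\asymp m^7$. Hence the error tends to infinity in probability.
\end{remark}

\subsection{Literature overview}

The classical theory of projection methods is presented in \cite{ehn}. For spectral methods in inverse learning see \cite{bm}, and for a survey that includes projections see \cite{rhm}. For spans of training signals, \cite{aks} proves convergence under additional conditions on the Gram--Schmidt expansions of the training data and of the solution. Hanke and Scherzer \cite{hs} allow noisy training pairs, regard the signals as samples from a prior and derive an error representation. They note that Seidman's example remains relevant in that setting. Ensemble Kalman inversion also searches in a span of prior samples \cite{ils}. The works \cite{alberti,holler} bound the number of samples needed to approach the best linear estimator itself. There additional samples help, whereas here their number is the regularization parameter.

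Least squares on Gaussian random subspaces was analyzed for the prediction error in \cite{mm}, and the approximation power of such subspaces in \cite{hmt}. It is known that random subspaces regularize implicitly. Mutn\'y, Derezi\'nski and Krause \cite{mdk} identify the mean Galerkin inverse with a resolvent under determinantal sampling. LeJeune et al.\ \cite{lejeune} prove first and second order equivalences with a resolvent for sketching matrices with i.i.d.\ entries, in proportional asymptotics; see also \cite{bach}. Theorem \ref{thm:free} is a one-sided, non-asymptotic counterpart in which the samples need not have independent coordinates.

For exact data, $\ip{f^0_m}\phi$ is the value at $T\fd$ of the minimum norm linear interpolant of the pairs $(Tu_i,\ip{u_i}\phi)$. This connects our problem with the theory of overfitting \cite{bllt,cm}. In particular, Zhou, Simon, Vardi and Srebro \cite{zhou} found that essentially the ratio $j\mu_j/\tau_j$ separates tempered from catastrophic overfitting. They work with an approximate risk formula under a Gaussian ansatz. The form of the threshold in definition \ref{def:mild} is thus theirs. What we add is a proof that it governs convergence and optimality of the projection method, for priors with dependent coordinates and only four moments, together with the upper bounds for noisy data and random design.

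Section \ref{sec:prelim} collects auxiliary facts, and section \ref{sec:free} proves theorem \ref{thm:free}. Theorems \ref{thm:oracle} and \ref{thm:adapt} are proved in section \ref{sec:exp}, theorem \ref{thm:lower} in section \ref{sec:bayes}, and theorem \ref{thm:dich} in section \ref{sec:nec}.

\section{Mathematical preliminaries}\label{sec:prelim}

We first justify the examples of regular priors, taking $q=5$. The fourth moment bound is standard in both cases. Since $|z|^{-4}$ is locally integrable on $\R^5$, the second bound holds if the isotropic vector $(\ip u{\phi_i})_{i\le5}$ has a uniformly bounded density. An isotropic log-concave density on $\R^5$ is bounded by an absolute constant \cite{lv}. For series priors we use \cite[Thm.~1.1]{rv}: if a random vector has independent coordinates with densities bounded by $b$, then its orthogonal projections of rank $q$ have densities bounded by $(Cb)^q$. This bound passes from normalized partial sums to the series.

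The definitions give, for $\theta\ge1$,
\begin{equation}\label{eq:scale}
\begin{gathered}
\Sigma_T(\lambda)\preceq\Sigma_T(\theta\lambda)\preceq\theta\Sigma_T(\lambda),\qquad
\cN_T(\theta\lambda)\ge\theta^{-1}\cN_T(\lambda),\\
\Sigma_T(\lambda)\preceq\Gamma\preceq(1+\lambda^{-1}\tr L_T)\,\Sigma_T(\lambda).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:mild}
If $\mu$ is $D$-mild, then $\lambda_a\le8^{D+1}\lambda_{2a}$ for real $a\ge2$, and $\lambda_j\ge\tau_0(ej)^{-D-1}$ for $j\in\N$.
\end{lemma}

\begin{proof}
The numbers $\ell_i=\mu_i/(\mu_i+\lambda_a)\in[0,1]$ have sum $a$, and $a\lambda_a=\sum_i\mu_i(1-\ell_i)\le\sum_i\min(\mu_i,\lambda_a)$. Taking $a=j$ gives $j\lambda_j\ge\tau_j$, and taking $a=2j$ gives $j\lambda_{2j}\le\tau_j$. Mildness means $\tau_{i-1}/\tau_i\le1+D/i$. Hence $\tau_j\le8^D\tau_{8j}$ and $\tau_0\le(ej)^D\tau_j$, and the second claim follows. For the first, let $j=\lfloor a/2\rfloor$. Then $2j\le a\le4j$ and
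\[
\lambda_a\le\lambda_{2j}\le\tau_j/j\le8^D\tau_{8j}/j\le8^{D+1}\lambda_{8j}\le8^{D+1}\lambda_{2a}.\qedhere
\]
\end{proof}

The next lemma concerns empirical effective dimensions. A bound of the type in part (ii) appears in \cite{mr}; the proof given here uses Maurey's sampling argument.

\begin{lemma}\label{lem:emp}
Let $v_1,\dots,v_n$ be i.i.d.\ square integrable vectors in a separable Hilbert space. Put $L=\E\,v_1\otimes v_1$, $\hat L=n^{-1}\sum_iv_i\otimes v_i$, $\cN(\lambda)=\tr L(L+\lambda)^{-1}$ and $Z=\tr\hat L(\hat L+\lambda)^{-1}$.
\begin{itemize}
\item[(i)] We have $\E(\hat L+\lambda)^{-1}\succeq(L+\lambda)^{-1}$ and $\E Z\le\cN(\lambda)$.
\item[(ii)] If $\norm{v_1}\le\kappa$ and $\lambda'=\lambda+\kappa^2/n$, then $\E\,\lambda(\hat L+\lambda)^{-1}\preceq\lambda'(L+\lambda')^{-1}$ and $\E Z\ge\cN(\lambda')$.
\item[(iii)] If $z\ge\E Z$, then $\Prob(Z\ge2z)\le e^{-z/8}$. If $0\le z\le\E Z$, then $\Prob(Z\le z/2)\le e^{-z/8}$.
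\end{itemize}
\end{lemma}

\begin{proof}
In (i) and (ii) the bound on $\E Z$ follows from the operator inequality, because $\hat L(\hat L+\lambda)^{-1}=I-\lambda(\hat L+\lambda)^{-1}$. Part (i) is Jensen's inequality for the operator inverse. For (ii) we use
\[
\lambda\ip{(\hat L+\lambda)^{-1}a}a=\min_{b\in\R^n}\Big\{\Big\|a-\frac1n\sum_ib_iv_i\Big\|^2+\frac\lambda n|b|^2\Big\}
\]
with the choice $b_i=\ip{v_i}w$, where $w=(L+\lambda')^{-1}a$. The expectation is at most
\[
\norm{a-Lw}^2+(\kappa^2/n+\lambda)\ip{Lw}w=\lambda'^2\norm w^2+\lambda'\ip{Lw}w=\lambda'\ip aw .
\]

For (iii), let $Z^{(i)}$ be obtained from $Z$ by deleting the $i$th term of $\hat L$. The Sherman--Morrison formula gives $0\le Z-Z^{(i)}\le n^{-1}\ip{(\hat L+\lambda)^{-1}v_i}{v_i}\le1$, and so $\sum_i(Z-Z^{(i)})\le Z$. A function of independent variables with these two properties is called self-bounding. It satisfies $\E e^{tZ}\le\exp((e^t-1)\E Z)$ for all $t\in\R$ \cite[Thm.~6.12]{blm}. Apply Markov's inequality with $t=\pm\log2$.
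\end{proof}

\section{Distribution-free result}\label{sec:free}

We work in model \eqref{eq:white} and write $u_0=\fd$, $h_i=Tu_i$ and $\Lambda=T\Gamma T^*$. Let $Q_m$ be the orthogonal projection onto $\{h_1,\dots,h_m\}^\perp$, so that $d_m=\norm{Q_mh_0}$. Whenever the Gram matrix $G_m=(\ip{h_i}{h_j})_{1\le i,j\le m}$ is invertible, put
\[
\Phi_m=\sum_{i,j=1}^m(G_m^{-1})_{ij}\,u_i\otimes u_j=(P_mT^*TP_m)^+,\qquad E_m=I-\Phi_mT^*T ,
\]
with $\Phi_0=0$. Then $TE_m=Q_mT$, $\Phi_mT^*T\Phi_m=\Phi_m$ and $f^\sigma_m=\Phi_mT^*y$. Consequently
\begin{equation}\label{eq:decomp}
f_m^\sigma-\fd=-E_mu_0+\sigma\Phi_mT^*\xi,\qquad
\cE(f^\sigma_m)=\E[E_mu_0\otimes E_mu_0]+\sigma^2\E\Phi_m .
\end{equation}
One step of Gram--Schmidt orthogonalization gives
\begin{equation}\label{eq:update}
\Phi_{j+1}=\Phi_j+\frac{E_ju_{j+1}\otimes E_ju_{j+1}}{\norm{Q_jh_{j+1}}^2},\qquad
E_{j+1}u_0=E_ju_0-\frac{\ip{Q_jh_0}{Q_jh_{j+1}}}{\norm{Q_jh_{j+1}}^2}E_ju_{j+1}.
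\end{equation}
Given $u_1,\dots,u_j$, the signals $u_{j+1}$ and $u_0$ have the same law. Hence
\begin{equation}\label{eq:sum}
\sum_{j=0}^{n-1}\E\frac{E_ju_0\otimes E_ju_0}{d_j^2}=\E\Phi_n .
\end{equation}
In this way the variance term of \eqref{eq:decomp} also controls the approximation errors, which is what takes the place of \eqref{eq:compat}. To bound $\E\Phi_n$ we use a form of the Schur product theorem.

\begin{lemma}\label{lem:pos}
Let $(t,v)$ and $(t',v')$ be i.i.d., where $t$ is real and $v$ is a unit vector in $\cY$, and let $\rho=\ip v{v'}$. If $|\rho|<1$ almost surely and $\E[t^2/(1-\rho^2)]<\infty$, then
\[
\E\frac{\rho\,tt'}{1-\rho^2}\ge0 .
\]
\end{lemma}

\begin{proof}
We expand $\rho/(1-\rho^2)=\rho+\rho^3+\cdots$. After multiplication by $tt'$, the partial sums are dominated by the integrable function $(t^2+t'^2)/(1-\rho^2)$. By independence, $\E[tt'\rho^{l}]=\norm{\E[t\,v^{\otimes l}]}^2\ge0$ for every $l\in\N$.
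\end{proof}

\begin{proposition}\label{prop:key}
Suppose that $d_{n-1}>0$ almost surely and that $n\gamma\,\E[d_{n-1}^{-2}u_0\otimes u_0]\preceq\Gamma$ for some $\gamma>0$. Then $G_n$ is almost surely invertible, and
\[
\E\Phi_n\preceq n\,\E\frac{u_0\otimes u_0}{d_{n-1}^2}\qquad\text{and}\qquad\E\Phi_n\preceq\frac2\gamma\Sigma_T(\gamma).
\]
\end{proposition}

\begin{proof}
By exchangeability each of $h_1,\dots,h_n$ has positive distance from the span of the others. So $G_n$ is invertible, and $(G_n^{-1})_{ii}$ is the inverse square of that distance. Fix $\psi\in\cH$ and expand
\[
\ip{\Phi_n\psi}\psi=\sum_{i,j}(G_n^{-1})_{ij}\ip{u_i}\psi\ip{u_j}\psi .
\]
Each diagonal term has the finite expectation $\E[\ip{u_0}\psi^2/d_{n-1}^2]$. All off-diagonal terms have the same law, so it suffices to consider $(i,j)=(n-1,n)$. The lower right $2\times2$ block of $G_n^{-1}$ is the inverse of the Gram matrix of $Q_{n-2}h_{n-1}$ and $Q_{n-2}h_n$. Put
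\[
(t,v)=\frac{(\ip{u_{n-1}}\psi,\ Q_{n-2}h_{n-1})}{\norm{Q_{n-2}h_{n-1}}},
\]
and define $(t',v')$ in the same way from $u_n$. These pairs are i.i.d.\ given $u_1,\dots,u_{n-2}$. The $(n-1)$th diagonal term equals $t^2/(1-\rho^2)$, and the off-diagonal term equals $-\rho\,tt'/(1-\rho^2)$. By lemma \ref{lem:pos} the latter has non-positive expectation. This proves the first inequality.

For the second, write $\phi=T^*\beta+\psi$. Since $\Phi_n\succeq0$ and $T\Phi_nT^*=I-Q_n$,
\[
\E\ip{\Phi_n\phi}\phi\le2\norm\beta^2+2\E\ip{\Phi_n\psi}\psi\le\frac2\gamma\big(\gamma\norm\beta^2+\ip{\Gamma\psi}\psi\big).
\]
It remains to minimize over $\beta$ and use \eqref{eq:var}.
\end{proof}

\noindent{\bf Proof of theorem \ref{thm:free}.}
By \eqref{eq:update}, $\Phi_m$ increases with $m$. The first claim therefore follows from proposition \ref{prop:key} with $n=2M$. Let $b=2\gamma^{-1}\tr W\Sigma_T(\gamma)W^*$. The noise term in \eqref{eq:decomp} satisfies $\E\norm{W\Phi_mT^*\xi}\le\sqrt b$. For the other term, the Cauchy--Schwarz inequality, \eqref{eq:sum} and $d_m\le d_M$ give
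\[
\Big(\frac1M\sum_{m=M}^{2M-1}\E\norm{WE_mu_0}\Big)^2\le\frac{\E d_M^2}M\sum_{m=M}^{2M-1}\E\frac{\norm{WE_mu_0}^2}{d_m^2}\le\frac{\E d_M^2}M\,b .
\]
Adding the two bounds completes the proof.\hfill$\square$

\section{Expected reconstruction error}\label{sec:exp}

Throughout this section $\Pi$ is $(q,K)$-regular and $c_0=1/(512K^2)$. We begin in model \eqref{eq:white} with a lower and an upper bound for residuals. We write $\mu_j$ for the eigenvalues of $\Lambda$, padded with zeros if necessary.

\begin{lemma}\label{lem:dist}
Let $m\ge q$ and $\cN_T(\lambda)\ge3m$. For every subspace $F\subset\cY$ with $\dim F\le m$ and every $\psi\in\cH$,
\[
\E\frac1{\dist(Tu,F)^2}\le\frac{qK}{m\lambda}\qquad\text{and}\qquad
\E\frac{\ip u\psi^2}{\dist(Tu,F)^2}\le\frac{qK}{m\lambda}\ip{\Gamma\psi}\psi .
\]
\end{lemma}

\begin{proof}
Let $s_j$ be the positive eigenvalues of the compression of $\Lambda$ to $F^\perp$, with orthonormal eigenvectors $v_j$. The variables $z_j=s_j^{-1/2}\ip u{T^*v_j}$ are orthonormal in $L^2(\Pi)$, and $\dist(Tu,F)^2\ge\sum_js_jz_j^2$. By interlacing $s_j\ge\mu_{j+m}$, so $\sum_j\min(1,s_j/\lambda)\ge\cN_T(\lambda)-m>m$. We can therefore choose a finitely supported sequence $0\le p_j\le\min(1,s_j/\lambda)$ with sum $m$.

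The sequence $(qp_j/m)$ has entries in $[0,1]$ and sum $q$. It is thus a convex combination $\sum_I\alpha_I\one_I$ of indicators of sets with $q$ elements, and
\[
\dist(Tu,F)^2\ge\frac{m\lambda}q\sum_I\alpha_I\sum_{j\in I}z_j^2 .
\]
Convexity of $x\mapsto x^{-2}$ and regularity give $\E\dist(Tu,F)^{-4}\le K(q/(m\lambda))^2$. Both claims now follow from the Cauchy--Schwarz inequality.
\end{proof}

The upper bound is an application of Mendelson's small-ball method \cite{mendelson}.

\begin{lemma}\label{lem:small}
If $\cN_T(\lambda)\le c_0l$, then $\norm{Q_l\Lambda Q_l}\le\lambda$ with probability at least $1-e^{-c_0l}$.
\end{lemma}

\begin{proof}
Let ${\mathcal V}=\{v\in\cY:\ip{\Lambda v}v=1,\ \lambda\norm v^2\le1\}$, which we may assume to be non-empty. Put $\chi(x)=\min(|x|,1)$ and $p=1/(4K)$. The Paley--Zygmund inequality gives $\E\chi(\ip{h_1}v)\ge p$ for $v\in{\mathcal V}$. Define
\[
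\Delta=\sup_{v\in{\mathcal V}}\Big(\E\chi(\ip{h_1}v)-\frac1l\sum_{i=1}^l\chi(\ip{h_i}v)\Big).
\]
We symmetrize with independent signs $\varepsilon_i$, apply the contraction principle \cite[Ch.~11]{blm}, and use $\ip{(\Lambda+\lambda)v}v\le2$ on ${\mathcal V}$. This gives
\[
\E\Delta\le2\sqrt2\,\E\Big\|\frac1l\sum_{i=1}^l\varepsilon_i(\Lambda+\lambda)^{-1/2}h_i\Big\|\le2\sqrt{2\cN_T(\lambda)/l}\le p/2 .
\]
By the bounded differences inequality, $\Prob(\Delta\ge p)\le e^{-lp^2/2}\le e^{-c_0l}$. If $\norm{Q_l\Lambda Q_l}>\lambda$, then some $v\in{\mathcal V}$ is orthogonal to $h_1,\dots,h_l$, and hence $\Delta\ge p$.
\end{proof}

Identity \eqref{eq:sum} controls only a sum over dimensions. A second use of lemma \ref{lem:pos} shows that its terms cannot grow quickly, which yields a bound for each of them.

\begin{proposition}\label{prop:fixed}
Let $m\ge\max(q,4)$, and let $\lambda_\pm>0$ satisfy $\cN_T(\lambda_-)\ge3m$ and $\cN_T(\lambda_+)\le c_0m/4$. Then $G_m$ is almost surely invertible, and
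\[
\cE(f_m^\sigma)\preceq C\Big(\frac{\lambda_+^2}{\lambda_-^2}+\frac{\sigma^2}{\lambda_-}\Big)\Sigma_T(\lambda_-)+Cme^{-c_0m/4}\,\frac{\tr L_T}{\lambda_-}\,\Gamma ,
\]
where $C$ depends only on $q$ and $K$.
\end{proposition}

\begin{proof}
By lemma \ref{lem:dist}, proposition \ref{prop:key} applies with $n=m+1$ and $\gamma=\lambda_-/(2qK)$. Together with \eqref{eq:scale} it gives
\begin{equation}\label{eq:phi}
\E\Phi_m\preceq\E\Phi_{m+1}\preceq4qK\lambda_-^{-1}\Sigma_T(\lambda_-).
\end{equation}
This bounds the variance term in \eqref{eq:decomp}. For the other term, fix $\phi\in\cH$, write $\E_j$ for the expectation given $u_1,\dots,u_j$, and set
\[
r=\frac{\lambda_+}{\lambda_-}\ge1,\qquad b_j=\E_j\frac{\ip{E_ju_0}\phi^2}{d_j^2},\qquad S=\sum_{j=0}^m\E b_j=\E\ip{\Phi_{m+1}\phi}\phi .
\]
Let $l=\lceil m/2\rceil$ and $\Omega=\{\norm{Q_l\Lambda Q_l}\le\lambda_+\}$. On $\Omega$ we have $\norm{Q_j\Lambda Q_j}\le\lambda_+$ for all $j\ge l$.

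\emph{Step 1: slow growth.} Let $l\le j<m$ and work on $\Omega$. Put $t=\ip{E_ju_0}\phi/d_j$ and $v=Q_jh_0/d_j$, define $(t',v')$ in the same way from $u_{j+1}$, and let $\rho=\ip v{v'}$. Then
\[
\frac{\rho^2}{1-\rho^2}=\frac{\ip{u_{j+1}}{T^*v}^2}{\dist(h_{j+1},\spn\{h_0,\dots,h_j\})^2}.
\]
Since $\ip{\Lambda v}v\le\lambda_+$, lemma \ref{lem:dist} shows that this ratio has expectation at most $qKr/m$ given $u_0,\dots,u_j$. In particular lemma \ref{lem:pos} applies under $\E_j$. By \eqref{eq:update}, $\ip{E_{j+1}u_0}\phi=d_j(t-\rho t')$ and $d_{j+1}^2=d_j^2(1-\rho^2)$. Dropping the cross term and exchanging the two pairs in the term with $t'^2$, we obtain
\[
\E_jb_{j+1}=\E_j\frac{(t-\rho t')^2}{1-\rho^2}\le\E_j\Big[t^2\Big(1+\frac{2\rho^2}{1-\rho^2}\Big)\Big]\le\Big(1+\frac{2qKr}m\Big)b_j .
\]
Let $a_j=\E[\one_\Omega b_j]$. Summing the increments gives $a_m\le a_i+2qKrS/m$ for every $i\in[l,m]$. There are at least $m/2$ such indices, so one of them has $a_i\le2S/m$. Therefore
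\begin{equation}\label{eq:am}
\E[\one_\Omega b_m]\le4qKrS/m .
\end{equation}

\emph{Step 2: removing the weight.} Given the training signals, $Y=\ip{E_mu_0}\phi$ is a linear functional of $u_0$. H\"older's inequality and the fourth moment bound give $\E_mY^2\le K(\E_m|Y|)^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:unweight}
\E_mY^2\le Kb_m\E_md_m^2=Kb_m\tr Q_m\Lambda Q_m .
\end{equation}
On $\Omega$ the trace is at most $\sum_i\min(\mu_i,\lambda_+)\le2\lambda_+\cN_T(\lambda_+)\le m\lambda_+$. With \eqref{eq:phi} and \eqref{eq:am} we get
\[
\E[\one_\Omega Y^2]\le16q^2K^3r^2\ip{\Sigma_T(\lambda_-)\phi}\phi .
\]

\emph{Step 3: the exceptional event.} For $1\le i\le m+1$, define $\Omega_i$ like $\Omega$, but using only the vectors $h_j$ with $1\le j\le l$ and $j\ne i$. Then $\Omega_i\subset\Omega$, and $\Omega_i$ is independent of $u_i$. Since $l-1\ge m/4$, lemma \ref{lem:small} gives $\Prob(\Omega_i^c)\le e^{-c_0m/4}$. A positive definite matrix of size $m+1$ is dominated by $m+1$ times its diagonal. Hence, by \eqref{eq:update} and lemma \ref{lem:dist},
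\begin{align*}
\E[\one_{\Omega^c}b_m]\le\E[\one_{\Omega^c}\ip{\Phi_{m+1}\phi}\phi]
&\le(m+1)\sum_{i=1}^{m+1}\E\big[\one_{\Omega_i^c}(G_{m+1}^{-1})_{ii}\ip{u_i}\phi^2\big]\\
&\le(m+1)^2e^{-c_0m/4}\frac{qK}{m\lambda_-}\ip{\Gamma\phi}\phi .
\end{align*}
Now \eqref{eq:unweight} and $\tr Q_m\Lambda Q_m\le\tr L_T$ bound $\E[\one_{\Omega^c}Y^2]$ by the last term of the claim.
\end{proof}

We return to random design. The vectors $v_n=\Gamma^{1/2}A^*k(x_n,\cdot)$ have norm at most $\kappa$. For them, the operators $L$ and $\hat L$ of lemma \ref{lem:emp} are $L_\nu$ and $L_X$. Hence
\begin{equation}\label{eq:design}
\Sigma_\nu(\lambda)\preceq\E\Sigma_X(\lambda)\preceq\Sigma_\nu\Big(\lambda+\frac{\kappa^2}N\Big),\qquad
\cN_\nu\Big(\lambda+\frac{\kappa^2}N\Big)\le\E\cN_X(\lambda)\le\cN_\nu(\lambda).
\end{equation}
In the two proofs below, $\lambda_a$ and $\tau_0$ refer to the spectrum of $L_\nu$.

\medskip
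\noindent{\bf Proof of theorem \ref{thm:oracle}.}
Take $m_0=\max(q,16/c_0)$, $\lambda_-=\lambda_{6m}/2$ and $\lambda_+=\lambda_{c_0m/8}$. The upper bound on $m$ means that $\lambda_-\ge\kappa^2/N$. So \eqref{eq:design} gives $\E\cN_X(\lambda_-)\ge6m$ and $\E\cN_X(\lambda_+)\le c_0m/8$. By lemma \ref{lem:emp}(iii), the set
\[
{\mathcal X}=\{X:\cN_X(\lambda_-)\ge3m,\ \cN_X(\lambda_+)\le c_0m/4\}
\]
has probability at least $1-2e^{-c_0m/64}$. By lemma \ref{lem:mild}, the numbers $\lambda_-$, $\lambda_m$ and $\lambda_+$ agree up to factors depending only on $K$ and $D$.

We apply proposition \ref{prop:fixed} for each $X\in{\mathcal X}$ and integrate. The first term gives the asserted bound, because $\E\Sigma_X(\lambda_-)\preceq\Sigma_\nu(\lambda_{6m})\preceq\Sigma_\nu(\lambda_m)$. Since $\E\tr L_X=\tau_0$, the second term is, by \eqref{eq:scale} and lemma \ref{lem:mild}, at most
\begin{equation}\label{eq:absorb}
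Cme^{-c_0m/4}\frac{\tau_0}{\lambda_m}\Big(1+\frac{\tau_0}{\lambda_m}\Big)\Sigma_\nu(\lambda_m)
\preceq2Cm(em)^{2D+2}e^{-c_0m/4}\,\Sigma_\nu(\lambda_m).
\end{equation}
The factor on the right is bounded in $m$.\hfill$\square$

\medskip
\noindent{\bf Proof of theorem \ref{thm:adapt}.}
Put $\sigma^2=\delta^2/N$ and $M=\cN_\nu(\sigma^2)$. By lemma \ref{lem:mild}, $M$ grows at least like a positive power of $N$. Define
\[
\theta=\max\Big(2qK,\frac{\kappa^2}{\delta^2}\Big),\quad n_1=\Big\lfloor\frac M{12\theta}\Big\rfloor,\quad m_1=\Big\lfloor\frac{n_1}{30}\Big\rfloor,\quad\lambda_+=\lambda_{c_0m_1/8}.
\]
We take $N$ large throughout. Since $\lambda_M=\sigma^2$, lemma \ref{lem:mild} gives $\lambda_+\le C\sigma^2$. By \eqref{eq:design} and \eqref{eq:scale}, $\E\cN_X(\theta\sigma^2)\ge\cN_\nu(2\theta\sigma^2)\ge6n_1$. Lemma \ref{lem:emp}(iii) now shows that, with probability at least $1-3e^{-cM}$,
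\begin{equation}\label{eq:good}
\cN_X(\theta\sigma^2)\ge3n_1,\qquad\cN_X(\lambda_+)\le c_0m_1/4,\qquad\cN_X(\sigma^2)\le2M .
\end{equation}

Fix a design satisfying \eqref{eq:good}. Then $Z_n$ in \eqref{eq:rule} is the variable $Z$ of lemma \ref{lem:emp} for the vectors $S_XAu_i'$ and $\lambda=\sigma^2$. For $n\le n_1$, lemma \ref{lem:dist} gives
\[
\E(n-Z_n)\le n\sigma^2\,\E\tr(G_n')^{-1}\le n\sigma^2\frac{nqK}{n_1\theta\sigma^2}\le\frac n2 ,
\]
and so $\Prob(Z_n\le n/4)\le e^{-n/16}$. For $n_2=\lceil8\cN_X(\sigma^2)\rceil\ge24n_1$ we have $\E Z_{n_2}\le n_2/8$, and so $\Prob(Z_{n_2}\ge n_2/4)\le e^{-n_2/64}$. Let ${\mathcal G}$ be the event that \eqref{eq:good} holds and $n_1<\hat n\le n_2$. A union bound over $(\log N)^2\le n\le n_1$ yields $\Prob({\mathcal G}^c)\le C\exp(-c(\log N)^2)$.

On ${\mathcal G}$ we have $\hat n\le10\cN_X(\sigma^2)\le20M$, which proves the claim on the number of signals. We also have $\hat m\ge m_1$ and $3\hat m\le\cN_X(\sigma^2)$. So proposition \ref{prop:fixed} applies, given $X$ and the $u_i'$, with $m=\hat m$ and $\lambda_-=\sigma^2$. Using \eqref{eq:design}, \eqref{eq:scale} and $\tr L_X\le\kappa^2$, we obtain
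\[
\E\big[\one_{\mathcal G}\ip{f_{\hat m,N}-\fd}\phi^2\big]\le C\Big(1+\frac{\kappa^2}{\delta^2}\Big)\ip{\Sigma_\nu(\sigma^2)\phi}\phi+o(N^{-1})\ip{\Gamma\phi}\phi .
\]
Here and below the factors $o(N^{-1})$ do not depend on $\phi$.

Two contributions remain. The first comes from the cut-off. On ${\mathcal G}$, lemma \ref{lem:dist} bounds the conditional mean of $|\bc|^2$ by $(\kappa^2+\sigma^2)\E\tr G_{\hat m}^{-1}\le qK(1+\kappa^2/\sigma^2)=O(N)$. The Markov and Cauchy--Schwarz inequalities then give
\[
\E\big[\one_{\mathcal G}\one_{\{|\bc|>R_N\}}\ip\fd\phi^2\big]\le O(\sqrt N/R_N)\ip{\Gamma\phi}\phi=o(N^{-1})\ip{\Gamma\phi}\phi .
\]
The second comes from ${\mathcal G}^c$. We always have $Z_n\le N$, hence $\hat n\le4N$ and $\hat m\le N$. Thus $\ip{g_N}\phi^2\le R_N^2\sum_{i\le N}\ip{u_i}\phi^2$. As ${\mathcal G}$ is independent of $\fd$ and the $u_i$,
\[
\E\big[\one_{{\mathcal G}^c}\ip{g_N-\fd}\phi^2\big]\le2(NR_N^2+1)\Prob({\mathcal G}^c)\ip{\Gamma\phi}\phi=o(N^{-1})\ip{\Gamma\phi}\phi .
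\]
Finally $\Gamma\preceq(1+N\kappa^2/\delta^2)\Sigma_\nu(\sigma^2)$ by \eqref{eq:scale}, so all remainders are absorbed.\hfill$\square$

\section{Bayes optimality}\label{sec:bayes}

The bound for nonlinear estimators is an instance of the van Trees inequality \cite{gl}. We include the short argument.

\medskip
\noindent{\bf Proof of theorem \ref{thm:lower}.}
Let $\sigma^2=\delta^2/N$. The training signals are independent of $(\fd,X,{\boldsymbol\epsilon})$, so we may condition on them. If $\hat f$ is linear in $\byd$, then \eqref{eq:var} and \eqref{eq:design} give $\cE(\hat f)\succeq\E\Sigma_X(\sigma^2)\succeq\Sigma_\nu(\sigma^2)$.

For a series prior define $F:\ell^2\to\cH$ by $Fv=\sum_jv_jw_j$, so that $\Gamma=FF^*$. Fix $\phi$ with $\E\ip{\hat f}\phi^2<\infty$, since otherwise there is nothing to prove. Let $v\ne0$ be finitely supported. The logarithmic derivative of the joint law of $(\zeta,X,\byd)$, taken in $\zeta$ along $v$, is
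\[
s=\sum_jv_j\frac{p'(\zeta_j)}{p(\zeta_j)}+\frac1\delta\sum_{n=1}^N\epsilon_n\,(AFv)(x_n).
\]
Integration by parts in the variables $\zeta_j$ gives $\E[s\mid X,\byd]=0$ and $\E[s\ip\fd\phi]=-\ip{Fv}\phi$. Moreover $\E s^2=J|v|^2+\sigma^{-2}\norm{A_\nu Fv}^2$, and $J\ge1$ because $\zeta_j$ has variance one. By the Cauchy--Schwarz inequality,
\[
\E\ip{\hat f-\fd}\phi^2\ge\frac1J\sup_v\frac{\ip v{F^*\phi}^2}{|v|^2+\sigma^{-2}\norm{A_\nu Fv}^2}
=\frac{\sigma^2}J\ip{(F^*B_\nu F+\sigma^2)^{-1}F^*\phi}{F^*\phi}.
\]
The right side equals $J^{-1}\min_\beta\{|F^*(\phi-A_\nu^*\beta)|^2+\sigma^2\norm\beta^2\}$, which is $J^{-1}\ip{\Sigma_\nu(\sigma^2)\phi}\phi$ by \eqref{eq:var}.\hfill$\square$

\section{Necessity of the spectral condition}\label{sec:nec}

\subsection{Preliminaries}

Consider a Gaussian problem with spectrum $\mu$ and $n$ training signals. Let $\psi_i$ be orthonormal eigenvectors of $\Lambda$ for the eigenvalues $\mu_i$, and put $\phi_i=\mu_i^{-1/2}T^*\psi_i$. The vectors
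\[
z_i=(\ip{u_0}{\phi_i},\dots,\ip{u_n}{\phi_i})\in\R^{n+1},\qquad i\ge1,
\]
are independent and standard normal. The Gram matrix of $h_0,\dots,h_n$ is $G=\sum_i\mu_iz_iz_i^\top$, and it is almost surely invertible.

Let $\bc_n^\sigma$ be the coefficient vector of $f_n^\sigma$. It is a limit in probability of functions of $\xi$ and finitely many $z_i$, and so it is asymptotically independent of $z_i$ as $i\to\infty$. For fixed $n$ and $\sigma$ we therefore have
\begin{equation}\label{eq:far}
\ip{\fd-f_n^\sigma}{\phi_i}=z_i\cdot(1,-\bc_n^\sigma)\ \longrightarrow\ (1+|\bc_n^\sigma|^2)^{1/2}g\quad\text{in law as }i\to\infty,
\end{equation}
where $g$ is an independent standard normal variable. Large coefficients thus cause large errors in directions that the data hardly see. We show that the coefficients are large if $\mu$ is not mild. The upper bound in the first lemma is that of \cite[Thm.~10.5]{hmt}.

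\begin{lemma}\label{lem:hmt}
For all $n,j\ge1$ we have $\E d_n^2\ge\tau_n$ and $\E\tr G_n^{-1}\ge(n-j-2)/\tau_j$. If $n\ge j+2$, then
\[
\E d_n^2\le\frac{n-1}{n-j-1}\,\tau_j .
\]
\end{lemma}

\begin{proof}
By interlacing, $\tr Q_n\Lambda Q_n\ge\tau_n$, which gives the first claim. For the upper bound, let $\bc\in\R^n$ be the shortest vector with $z_i\cdot(1,-\bc)=0$ for $i\le j$. The formula for the mean of an inverse Wishart matrix gives $\E|\bc|^2=j/(n-j-1)$. Since $\bc$ is independent of the $z_i$ with $i>j$, we get $\E d_n^2\le(1+\E|\bc|^2)\tau_j$. Finally, $\E\tr G_n^{-1}=n\E d_{n-1}^{-2}\ge n/\E d_{n-1}^2$. This gives the remaining claim for $n\ge j+3$, and it is trivial otherwise.
\end{proof}

\begin{lemma}\label{lem:blow}
Let $(j,n)$ run through a sequence with $j\to\infty$, $n/j\to1$ and $\E d_n^2=o(j\mu_j)$. Then $|\bc_n^0|\to\infty$ in probability.
\end{lemma}

\begin{proof}
The first column of $G^{-1}$ is $d_n^{-2}(1,-\bc_n^0)$. The law of $G$ is invariant under orthogonal conjugation. We may therefore assume that
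\[
d_n^{-2}=\sum_i\alpha_i\vartheta_i^2,\qquad1+|\bc_n^0|^2=d_n^4\sum_i\alpha_i^2\vartheta_i^2,
\]
where $\alpha_1\le\dots\le\alpha_{n+1}$ are the eigenvalues of $G^{-1}$ and $\vartheta$ is an independent uniform unit vector in $\R^{n+1}$.

Let $k=2+|n-j|+\lceil(j\,\E d_n^2/\mu_j)^{1/2}\rceil$ and $l=j-k$. Then $k=o(j)$, $\E d_n^2=o(k\mu_j)$, and eventually $1\le l\le n$. By interlacing, $\sum_{i\le l}\alpha_i$ is at most the trace of the inverse of an $l\times l$ principal submatrix of $G$. This submatrix dominates $\mu_j$ times a Wishart matrix with $j$ degrees of freedom. Hence $b=\sum_{i\le l}\alpha_i\vartheta_i^2$ satisfies
\[
\E b\le\frac1{n+1}\cdot\frac l{(k-1)\mu_j}\le\frac1{(k-1)\mu_j}.
\]
It follows that $\E[\sqrt b\,d_n]\le(\E b\,\E d_n^2)^{1/2}\to0$, so $bd_n^2\to0$ in probability. By the Cauchy--Schwarz inequality,
\[
(1-bd_n^2)^2=\Big(d_n^2\sum_{i>l}\alpha_i\vartheta_i^2\Big)^2\le(1+|\bc_n^0|^2)\sum_{i>l}\vartheta_i^2 .
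\]
The left side tends to one in probability, while the last sum has mean $(n+1-l)/(n+1)\to0$.
\end{proof}

\subsection{Proof of the equivalence}

\noindent{\bf Proof of theorem \ref{thm:dich}.}
Assume (i). We apply proposition \ref{prop:fixed} with $\lambda_-=\lambda_{3m}$ and $\lambda_+=\lambda_{c_0m/4}$, use lemma \ref{lem:mild}, and absorb the remainder as in \eqref{eq:absorb}. For large $m$ this gives
\[
\cE(f_m^\sigma)\preceq C(1+\sigma^2/\lambda_m)\,\Sigma_T(\lambda_m).
\]
The choice $m=\lfloor\cN_T(\sigma^2)\rfloor$ has $\sigma^2\le\lambda_m\le C\sigma^2$ for small $\sigma$, which proves (iii). Since $T$ is injective, $\ker L_T=\ker\Gamma^{1/2}$. If $\chi_i$ are orthonormal eigenvectors of $L_T$ for the $\mu_i$, then by dominated convergence
\[
\tr\Sigma_T(\lambda)=\sum_i\frac\lambda{\mu_i+\lambda}\norm{\Gamma^{1/2}\chi_i}^2\to0\qquad\text{as }\lambda\to0 .
\]
This proves (ii).

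From now on let $\mu$ not be mild. Then $\varepsilon_j=\tau_j/(j\mu_j)\to0$ along a subsequence.

\emph{Failure of {\rm(iii)}.} Suppose that a Gaussian problem satisfies the conclusion of (iii). Along the subsequence put $\sigma^2=\sqrt{\varepsilon_j}\,\mu_j$ and $n=m(\sigma)$. The prediction error satisfies
\[
\E d_n^2\le\tr T\cE(f_n^\sigma)T^*\le C\sigma^2\cN_T(\sigma^2)\le C(j\sigma^2+\tau_j)=o(j\mu_j).
\]
Since $\E d_n^2\ge\tau_n\ge(j-n)\mu_j$, we get $n\ge j-o(j)$. Next, $\ip{\Sigma_T(\sigma^2)\phi_i}{\phi_i}\le1$ for all $i$. So \eqref{eq:far} and Fatou's lemma give
\begin{equation}\label{eq:cbound}
\E|\bc_n^0|^2+\sigma^2\E\tr G_n^{-1}=\E|\bc_n^\sigma|^2\le C .
\end{equation}
By lemma \ref{lem:hmt}, $n-j-2\le C\tau_j/\sigma^2=o(j)$. Thus $n/j\to1$, and lemma \ref{lem:blow} contradicts \eqref{eq:cbound}.

\emph{Divergence.} Along the subsequence put $n=j+2+\lceil j\sqrt{\varepsilon_j}\rceil$, and let ${\mathcal I}$ be the set of these $n$. If $\varepsilon_j\to0$ along all integers, we instead take ${\mathcal I}=\N$ and pair each large $n$ with $j=n-2-\lceil n\sqrt{\eta_n}\rceil$, where $\eta_n=\sup_{i\ge n/2}\varepsilon_i$. In both cases lemma \ref{lem:hmt} gives $\E d_n^2=o(j\mu_j)$. By lemma \ref{lem:blow}, $|\bc_n^0|\to\infty$ in probability along ${\mathcal I}$. Hence there are positive integers $k(n)\to\infty$ such that
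\[
\pi_n:=\Prob\big((1+|\bc_n^0|^2)^{1/2}|g|\le4^{k(n)}\big)\to0\qquad\text{along }{\mathcal I}.
\]
Each value of $k(n)$ occurs finitely often. By \eqref{eq:far} we can therefore choose $i_1<i_2<\cdots$ such that
\begin{equation}\label{eq:choice}
\Prob\big(|z_{i_{k(n)}}\cdot(1,-\bc_n^0)|\le4^{k(n)}\big)\le\pi_n+1/k(n)\qquad\text{for all }n\in{\mathcal I}.
\end{equation}
The joint law of $\bc_n^0$ and the $z_i$ depends only on $\mu$, and so do these choices.

Now let $\cH=\cY=\ell^2$ and define
\[
w_i^2=\frac{\mu_i}{\sqrt{\tau_{i-1}}}+\sum_k4^{-k}\one_{\{i=i_k\}},\qquad\Gamma=\diag(w_i^2),\qquad T=\diag(\sqrt{\mu_i}/w_i).
\]
We have $\sum_i\mu_i/\sqrt{\tau_{i-1}}\le2\sqrt{\tau_0}$ and $\mu_i/w_i^2\le\sqrt{\tau_{i-1}}\to0$. So $\Gamma$ has finite trace and $T$ is compact and injective. This defines a Gaussian problem with spectrum $\mu$ and $\phi_i=e_i/w_i$. In particular
\[
\norm{f_n^\sigma-\fd}\ge2^{-k}|\ip{f_n^\sigma-\fd}{\phi_{i_k}}| .
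\]
Given the training signals, the last inner product is a centered Gaussian variable, and by \eqref{eq:decomp} its variance is non-decreasing in $\sigma$. Thus \eqref{eq:choice} yields
\[
\sup_{\sigma\ge0}\Prob\big(\norm{f_n^\sigma-\fd}\le2^{k(n)}\big)\le\pi_n+1/k(n)\to0\qquad\text{along }{\mathcal I}.
\]
This is \eqref{eq:div}, and it shows that (ii) fails.\hfill$\square$

\section{Conclusions}

When the subspace is spanned by independent samples from the law of the unknown, the approximation error of least squares is controlled by its variance, and the variance by a Tikhonov inverse. For regular priors and mild spectra this gives an estimator that uses only the data, the training pairs and the noise level, and that matches the best linear estimator up to a constant for large $N$. In the white noise model, mildness is also necessary for convergence on all problems with a given spectrum.

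Our bounds are averages over the prior and assume noise-free training outputs. We have not treated worst-case bounds over source sets, nor subspaces that depend on the observation, such as Krylov spaces. We have also not proved the divergence statement for a finite random design.

\end{document}
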